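# Feasible Wealth Distributions: Exact Attainment of Fat-Tailed Laws with Finitely Many Trading Dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor who rebalances finitely often can replicate very few payoffs. We show that she can nevertheless produce a large class of *distributions* exactly. Trading is frictionless and self-financing, short sales and borrowing are unrestricted, and decisions may be randomized. The target has a density comparable to a power of $1+|x|$ on each half-line. In an Itô market with bounded, uniformly elliptic coefficients, complete or not, such a law with finite mean is attained on every sufficiently fine equidistant grid if its two tail indices agree and the initial wealth lies strictly between two price bounds. Apart from the strictness, both conditions are necessary. In the Black–Scholes model with a risk premium strictness is necessary too, and randomization is not needed. For nondegenerate, arbitrage-free i.i.d. returns with a risk premium and thinner tails than the target, the price bounds disappear at a finite horizon. We also describe which higher moments of final wealth can be prescribed.

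**Key words.** multi-period model, distribution of final wealth, cost efficiency, skewness, filling scheme

**AMS subject classifications.** 91G10, 60G42, 90C15

## 0 Introduction

Portfolio selection in the sense of Markowitz [17] is a choice among distributions of final wealth. In a single period these form a finite-dimensional family. With several periods the decisions are functions of the past, and it is no longer clear what the investor is choosing from. Steinbach [21] stresses that a risk measure cannot be judged without knowing this feasible set. He closes by observing that rebalancing gives some control over higher moments, and asks how criteria involving skewness would behave. We first recall what is known.

The multi-period mean-variance problem is solved in Steinbach [21] and Li and Ng [15]. The removal of surplus money is studied further by Cui et al. [8] and Černý et al. [5], and dynamic criteria with higher moments by Wang et al. [23]. These papers determine particular policies rather than the feasible set.

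In complete markets the feasible set is described by the distributional prices of Dybvig [9]. They underlie the quantile method and the distribution builder, see He and Zhou [11], Monin [18], Bernard et al. [2]. For incomplete markets, Jouini and Kallal [14] and Bernard and Sturm [3] obtain a theory by relaxing equality in law to a stochastic order. Finitely many trading dates make even the Black–Scholes market severely incomplete. Final wealth is then affine in the last price change, so a call option cannot be replicated on any grid. Discretizing a continuous policy gives the desired law only approximately.

Exact constructions are the subject of martingale embedding. Strassen [22] connects two laws in convex order by a martingale whose increments may have any shape. Embeddings with prescribed increments generally use unbounded stopping times, see Rost [20], Lovász and Winkler [16], He et al. [10]. The bounded-time embeddings of Ankirchner et al. [1] use continuous monitoring. Our investor chooses only the size and sign of each increment, and she has a fixed number of them.

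We prove that this is enough for targets whose density is comparable to a power on each half-line. The central result, Theorem 2, concerns targets with finite mean and equal tail indices. It turns a wealth with the right mean, thinner tails and uniformly smaller downside risk into exactly the target, in a bounded number of periods. The returns may be arbitrarily dependent and need only satisfy two conditional moment bounds. Theorem 5 deduces that Dybvig's bounds, taken over all martingale measures, govern exact feasibility on fine grids in Itô markets with bounded, uniformly elliptic coefficients. Boundary cases aside, the only further obstruction for these targets is inequality of the tail indices. Theorems 3 and 4 treat long horizons with i.i.d. returns. We know of no earlier result of this kind for a fixed finite set of dates.

The proof uses three classical devices: the filling scheme of Chacon and Ornstein [6] and Rost [20], the one-dimensional potentials of Chacon and Walsh [7], and Moser's linear interpolation of densities [19], used for martingales by Huesmann and Trevisan [12]. The new ingredient is a pointwise bound on the filling scheme that is uniform over state-dependent kernels. It lets us replace an unbounded stopping time by a deterministic horizon.

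Section 1 studies the effect of one trade and proves that bound. Section 2 treats multi-period models and higher moments, and Section 3 concludes. The longer technical proofs are in the appendix.

## 1 Single-period analysis

There are $n$ risky assets and cash. Wealth is measured in units of the cash account. With excess returns $R_t\in\mathbb R^n$ and risky investments $x_t\in\mathbb R^n$,
$$w_{t+1}=w_t+x_t^*R_{t+1},\qquad w_0\in\mathbb R .$$
The decision $x_t$ may depend on the market information at time $t$ and on random numbers that are independent of the market. A policy without random numbers is *pure*. We write $\mathbf E_t,\mathbf P_t$ for conditioning on time $t$, and $f\asymp g$ if $f/g$ lies between two positive constants. The constants $c,C>0$ may change from line to line.

**Definition 1 (Feasibility).** A law $\mu$ is feasible in $T$ periods if $w_T$ has law $\mu$ for some policy.

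*Remarks.* Countable mixtures of laws feasible in $T$ periods are feasible in $T$ periods. Suppose the returns are i.i.d., atomless, and the only source of market information. Then one more period makes any policy pure: hold cash first and extract all random numbers from $R_1$.

**Definition 2 (Pareto type).** A law has Pareto type $(\gamma_-,\gamma_+)$ if it has a density $f$ with $f(\pm x)\asymp(1+x)^{-1-\gamma_\pm}$ for $x\ge0$.

No smoothness, symmetry or unimodality is required.

**Definition 3 (Downside risk).** For a law $\nu$ with finite mean, the downside risk of order one with target $y$ is $U_\nu(y):=\int(y-x)_+\,\nu(dx)$.

We use the same symbol for densities and random variables. For laws with equal means, $U_\mu-U_\nu$ is also the difference of the call values $\int(x-y)_+$. It therefore vanishes at $\pm\infty$, and its second derivative is $\mu-\nu$. If $\mathbf E(\Delta\mid w)=0$, then
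$$0\le U_{w+\Delta}(y)-U_w(y)\le \mathbf E(|\Delta|-|y-w|)_+ . \tag{1}$$

### 1.1 Fair trades

**Basic assumption.**

A1) There are constants $\kappa>2$, $a\in(0,1)$, $A$, and in each period a portfolio whose excess return $\xi_{t+1}$ satisfies $\mathbf E_t(|\xi_{t+1}|^\kappa+|\xi_{t+1}|^{-a})\le A$.

*Remark.* The portfolio may depend on the market history, so conditional volatility can be scaled out. A uniformly bounded conditional density gives the negative moment. A scenario tree with a fixed branching pattern satisfies A1 if no branch has $R_t=0$.

Buying a symmetric random number $\zeta$ of units of this portfolio is a fair trade, whatever the risk premium.

**Lemma 1.** *Assume A1. Let $\zeta$ be independent of the market and of the past. Let its density $q$ be even, positive, nonincreasing in $|v|$, and $O(|v|^{-1-b})$, where $0<b\le\kappa$. Then, given the past, $\zeta\xi_{t+1}$ has an even density $k$ with*
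$$c\,q(Cu)\le k(u)\le C\min(|u|^{a-1},|u|^{-1-b}).$$

*Proof.* We have $k(u)=\mathbf E_t[\,|\xi_{t+1}|^{-1}q(u/\xi_{t+1})]$. Inserting $q(v)\le C|v|^{a-1}$ and $q(v)\le C|v|^{-1-b}$ gives the upper bound. The lower bound follows from $\mathbf P_t(1/C\le|\xi_{t+1}|\le C)\ge\frac12$. ∎

We work with a profile $h$, a local scale $\ell$, and a kernel bound $\bar k$, in one of two cases:

(P) $h(x)=(1+|x|)^{-1-\gamma}$, $\ \ell(x)=1+|x|$, $\ \bar k(u)=C\min(|u|^{a-1},|u|^{-1-\kappa})$, where $1<\gamma<\kappa$;

(N) $h(x)=e^{-x^2/2}$, $\ \ell(x)=(1+|x|)^{-1}$, $\ \bar k(u)=Ce^{-u^2/4}$.

Put $H:=\ell^2h$. Fix also an even function $\underline k>0$, nonincreasing in $|u|$. A *kernel* is a measurable family $(k_x)_{x\in\mathbb R}$ of even probability densities with $\underline k\le k_x\le\bar k$. Let
$$\psi_x(u):=\int_{|u|}^\infty(v-|u|)\,k_x(v)\,dv ,$$
and define $\underline\psi,\bar\psi$ in the same way from $\underline k,\bar k$.

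For $\varepsilon>0$ the trade at wealth $x$ has scale $s(x):=\varepsilon\ell(x)$. Abbreviate $u:=(y-x)/s(x)$. If a mass with density $m\le Ch$ trades, it lands with density $Km$ and downside risk grows by $\Psi m$, where
$$Km(y):=\int m(x)\frac{k_x(u)}{s(x)}\,dx,\qquad \Psi m(y):=U_{Km}(y)-U_m(y)=\int m(x)s(x)\psi_x(u)\,dx .$$
Since $\ell$ is 1-Lipschitz,
$$|y-x|\le\tfrac12\ell(x)\quad\Longrightarrow\quad \tfrac23 s(y)\le s(x)\le2s(y),\quad h(x)\le Ch(y). \tag{2}$$

**Lemma 2.** *In both cases there is a function $\omega$ with $\omega(L)\to0$ as $L\to\infty$ such that, for $L\ge2$, $\varepsilon\le1/(2L)$ and all $y$,*
$$\int_{|u|\notin[1/L,L]}h(x)\frac{\bar k(u)}{s(x)}\,dx\le\omega(L)h(y),\qquad \int_{|u|>L}H(x)\frac{\bar\psi(u)}{s(x)}\,dx\le\omega(L)H(y).$$

*Proof.* See appendix. ∎

### 1.2 The balance equation

**Problem 1.** Given probability densities $g,f$ and a kernel, find a traded mass $m\ge0$ with
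$$g+Km-m=f .$$

A solution with $m\le g$ would turn $g$ into $f$ in one period. We do not impose that restriction yet.

**Theorem 1.** *In case (P) or (N), for each $Q\ge1$ there are $\varepsilon,M>0$ with the following property. Let $g,f$ have equal means and satisfy*
$$h/Q\le g,f\le Qh,\qquad H/Q\le U_f-U_g\le QH. \tag{3}$$
*Then for every kernel Problem 1 has a solution with $m\le M\varepsilon^{-2}h$.*

*Proof.* Choose $L_0\ge2$ with $\omega(L_0)\le\frac14$, and set
$$C_0:=3\bar k(1/L_0)/\underline\psi(L_0),\qquad M:=2Q(1+C_0).$$
Next choose $L\ge L_0$ with $M\omega(L)\le1/(2Q)$, and set $C_1:=4\bar\psi(0)/\underline k(L)$. Finally choose $\varepsilon\le1/(2L)$ with $2Q^2C_1\varepsilon^2\le1$.

The filling scheme is the nondecreasing sequence
$$m_0:=0,\qquad m_{j+1}:=(g+Km_j-f)_+ .$$
We prove $m_j\le M\varepsilon^{-2}h$ by induction. Assume it for $j$, and let $\nu:=g+Km_j-m_j$. Where $m_j>0$ we have $\nu=f+m_{j+1}-m_j\ge f$. Elsewhere $\nu\ge Km_j$. Thus
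$$\nu\ge\min(f,Km_j), \tag{4}$$
and $\nu$ is a probability density with the same mean as $f$.

We claim that
$$D:=U_\nu-U_f=\Psi m_j-(U_f-U_g)$$
is nowhere positive. Suppose $D(y)>0$, so that $\Psi m_j(y)>H(y)/Q$. By the induction hypothesis and Lemma 2, the range $|u|>L$ contributes at most $M\omega(L)H(y)\le H(y)/(2Q)$ to $\Psi m_j(y)$. By (2), the range $|u|\le L$ contributes at most $C_1s(y)^2Km_j(y)$. Hence
$$Km_j(y)\ge\frac{h(y)}{2QC_1\varepsilon^2}\ge Qh(y)\ge f(y).$$
By (4), $D''=\nu-f\ge0$ on the open set $\{D>0\}$. On each component of this set $D$ is convex and tends to zero at both ends, whether finite or infinite. This is impossible unless the set is empty. The claim follows, and with it
$$\Psi m_j\le QH .$$

Now split $Km_j(y)$ at $|u|=1/L_0$ and $|u|=L_0$. By (2), the middle range contributes at most
$$C_0s(y)^{-2}\Psi m_j(y)\le C_0Q\varepsilon^{-2}h(y).$$
By Lemma 2 the rest contributes at most $\frac14M\varepsilon^{-2}h(y)$. Therefore
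$$m_{j+1}\le g+Km_j\le(Q+C_0Q+M/4)\,\varepsilon^{-2}h\le M\varepsilon^{-2}h ,$$
which completes the induction.

The limit $m$ is integrable and satisfies $m=(g+Km-f)_+$. So $g+Km-m\le f$. Both sides have integral one, hence they agree almost everywhere. ∎

*Discussion.* Where the scheme has generated more downside risk than the target, it has already delivered enough mass. Convexity then rules out such an excess, and the resulting bound on risk bounds the traded mass. No regularity of $x\mapsto k_x$ was used. This is why the returns below may depend on the past in any way.

## 2 Multi-period analysis

The solution of Problem 1 asks for more mass than is present, but only by a bounded factor. We distribute it over that many periods.

### 2.1 Dependent returns

**Lemma 3.** *Let $g,f,\varepsilon,M$ be as in Theorem 1. Suppose that each period offers a trade whose gain, given the past, has an even density between $\underline k$ and $\bar k$. Then wealth with density $g$ can be turned into wealth with density $f$ in $T:=\lceil QM\varepsilon^{-2}\rceil$ periods.*

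*Proof.* Let $f_i:=g+\frac iT(f-g)\ge h/Q$, and suppose the current wealth $w$ has density $f_i$, $i<T$. The conditional densities of the next gain given $w=x$ have a version that is a kernel. Let $m$ solve Problem 1 for this kernel. With probability $m(w)/(Tf_i(w))\le1$, make the trade at scale $s(w)$. Otherwise hold cash. The new density is $f_i+(Km-m)/T=f_{i+1}$. ∎

From now on $h,\ell,H$ refer to case (P), except in Section 2.3.

**Theorem 2.** *Assume A1, and let $1<\gamma<\kappa$ and $Q\ge1$. There is an integer $T_0$, depending only on $\gamma,Q,\kappa,a,A$, with the following property. Let $\mu$ have a density $f$ with $h/Q\le f\le Qh$. Suppose that $w_t$ has the same mean as $\mu$ and*
$$\mathbf E|w_t|^\gamma\le Q,\qquad U_\mu-U_{w_t}\ge H/Q .$$
*Then the policy can be continued so that $w_{t+T_0}$ has law $\mu$.*

*Proof.* We first create a density comparable to $h$. Write $w=w_t$, fix an integer $r>1/a$, and let $b:=\delta\ell(w)$ with $\delta\in(0,1)$. In each of the next $r$ periods buy $b\zeta_i$ units of the portfolio in A1, where the $\zeta_i$ are independent with density proportional to $h$. The total gain is $bV$ with $\mathbf E_tV=0$.

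By Lemma 1 the conditional density of $V$ lies between the $r$-fold convolutions of $ch$ and of $C\min(|u|^{a-1},|u|^{-1-\gamma})$. The first is at least $ch$. The second is bounded by Young's inequality, and it is $O(|u|^{-1-\gamma})$ because one summand has modulus at least $|u|/r$. So $w+bV$ has a density
$$g(y)\asymp\mathbf E\big[b^\gamma(b+|y-w|)^{-1-\gamma}\big].$$
The inequalities $\delta\ell(y)\le b+|y-w|\le2\ell(w)\ell(y)$ give $c\delta^\gamma h\le g\le C\delta^{-1}h$. Together with (1) they also give
$$U_g(y)-U_w(y)\le C\,\mathbf E\big[b^\gamma(b+|y-w|)^{1-\gamma}\big]\le C\delta H(y).$$
Fix $\delta$ so that $U_f-U_g\ge H/(2Q)$. We also have $U_f-U_g\le CH$, using $U_f$ as a bound for $y\le0$ and the call value of $f$ for $y\ge0$. Thus (3) holds with a larger constant that depends only on the stated parameters.

Lemma 1 with standard normal $\zeta$ supplies the trades required in Lemma 3. ∎

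If $\mu$ has mean $\rho$ and density at least $h/Q$, its put and call values at $y$ are both at least $cH(y)$. Hence
$$U_\mu(y)-(y-\rho)_+\ge cH(y). \tag{5}$$

**Corollary 1.** *Under A1, every law of Pareto type $(\gamma,\gamma)$ with $1<\gamma<\kappa$ and mean $w_0$ is feasible in finitely many periods.*

*Proof.* Apply Theorem 2 at $t=0$, using (5). ∎

Equal tail indices are forced by a uniform no-arbitrage condition.

A2) There is $c_0>0$ with $\mathbf P_t(x^*R_{t+1}\le-c_0|x|)\ge c_0$ for all $x$, and $\mathbf E_t|R_{t+1}|^\kappa\le1/c_0$.

**Lemma 4.** *Assume A2 and $w_0=0$. For every $T$ there is $C$ such that all policies satisfy*
$$\mathbf P(w_T>y)\le C\,\mathbf E\min\{1,((w_T)_-/y)^\kappa\},\qquad y>0 .$$
*The same holds for $-w_T$.*

*Proof.* Let $D_t:=(c_0|x_t|-w_t)_+$. With conditional probability at least $c_0^T$ we have $w_T\le w_t-c_0|x_t|$. Therefore
$$\mathbf P(D_t>y)\le c_0^{-T}\,\mathbf P(w_T<-y).$$
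Since $c_0|x_t|\le w_t+D_t$,
$$(w_{t+1})_+\le((w_t)_++D_t)(1+|R_{t+1}|/c_0).$$
Iteration gives $(w_T)_+\le\sum_{t<T}D_t\Pi_t$ with factors satisfying $\mathbf E_t\Pi_t^\kappa\le C$. The conditional Markov inequality yields
$$\mathbf P(D_t\Pi_t>y/T)\le C\,\mathbf E\min\{1,(D_t/y)^\kappa\},$$
and the first claim follows. For the second, replace each $x_t$ by $-x_t$. ∎

### 2.2 Independent returns

**Basic assumption.**

A3) The returns are i.i.d. with $\mathbf E|R_1|^\kappa<\infty$ and $\mathbf ER_1\ne0$, and $0$ is interior to the convex hull of their support.

*Remark.* The last two conditions correspond to A3 and A11 of [21]. By compactness of the unit sphere, A3 implies A2.

**Theorem 3.** *Assume A1 and A3. Let $\mu$ have a density $f$ with $f(\pm x)\asymp\phi_\pm(x)$ for $x\ge0$. Suppose $\phi_\pm$ are positive, continuous, and regularly varying with indices $-1-\gamma_\pm$, where $0<\gamma_\pm<\kappa$. Then, for any initial wealth, $\mu$ is feasible in finitely many periods if and only if $\phi_+\asymp\phi_-$.*

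*Proof.* We may translate so that $w_0=0$. By Karamata's theorem [4], the two sides in Lemma 4 are of order $y\phi_+(y)$ and $y\phi_-(y)$ for $y\ge1$. Using both versions of the lemma proves necessity.

For sufficiency, first let $h/Q\le f\le Qh$ with $1<\gamma<\kappa$. The mean $\rho$ is bounded in terms of $Q$. Since $\mathbf ER_1\ne0$, there is $x$ with $\mathbf E|1-x^*R_1|^\kappa<1$. Put
$$\Pi_t:=\prod_{i\le t}(1-x^*R_i),\qquad \rho':=\rho/(1-\mathbf E\Pi_t).$$
The policy $x_i=(\rho'-w_i)x$ gives $w_t=\rho'(1-\Pi_t)$. So $\Delta:=w_t-\rho$ is centered and tends to zero in $L^\kappa$. By (1),
$$U_{w_t}(y)-(y-\rho)_+\le\min\{\mathbf E|\Delta|,\ |y-\rho|^{1-\kappa}\,\mathbf E|\Delta|^\kappa\}=o(1)H(y)$$
uniformly in $y$. By (5), Theorem 2 applies for large $t$. The total horizon depends on $f$ only through $Q$ and $\gamma$.

In the general case choose $\gamma\in(\max(1,\gamma_+),\kappa)$ and let
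$$\phi(x):=\sum_{j\ge0}\phi_+(2^j)\,h(2^{-j}x).$$
By Potter's bounds [4], the terms are dominated by a sequence decreasing geometrically on both sides of $2^j\approx1+|x|$. Thus $\phi\asymp f$. Consequently $f$ is a countable mixture of the densities proportional to $(f/\phi)(x)\,h(2^{-j}x)$. After rescaling by $2^j$, they all fall under the first case with one $Q$. Policies can be rescaled and mixed, so $\mu$ is feasible. ∎

### 2.3 Normal returns

For normal returns the method also reaches thin-tailed targets.

**Theorem 4.** *Let the returns be i.i.d. normal with positive definite covariance and nonzero mean. For any initial wealth, every law whose density is comparable to some normal density is feasible in finitely many periods, by a pure policy.*

*Proof.* After an affine change of wealth, the target satisfies $f\asymp h$ in case (N). Let $\rho$ be its mean, and take a portfolio with return $\xi\sim\mathcal N(\theta,1)$, $\theta\ne0$.

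Holding $\alpha+\beta$ and $\alpha-\beta$ units alternately for $2t$ periods gives the law $\mathcal N(w_0+2t\alpha\theta,\,2t(\alpha^2+\beta^2))$. Every nondegenerate normal law has this form for large $t$. Hence
$$g:=(1-\eta)\,\mathcal N\big(\rho/(1-\eta),\eta^2\big)+\eta\,\mathcal N(0,1)$$
is feasible. It has mean $\rho$, and $g\asymp h$.

The standard normal tail estimates give $U_f(y)-(y-\rho)_+\asymp H(y)$ and, for small $\eta$, $U_g(y)-(y-\rho)_+\le C\eta H(y)$. So (3) holds for small $\eta$. Apply Lemma 3 to the trades $\pm\xi$ with a random sign, and make the policy pure as in Section 1. ∎

### 2.4 Fixed horizon and frequent trading

Now fix the horizon $[0,1]$. The total risk premium is bounded, and distributions have a price.

**Basic assumption.**

A4) Discounted prices satisfy $dS=\operatorname{Diag}(S)\,\sigma\,(dB+\theta\,dt)$ with constant $S_0>0$. Here $B$ is a $d$-dimensional Brownian motion in a filtration with the usual conditions, $\sigma$ and $\theta$ are predictable and bounded, and $\sigma\sigma^*\ge cI$.

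The *Black–Scholes model* is the case of constant coefficients, $n=d$, and the Brownian filtration.

**Problem 2.** Find a policy that trades only at the dates $i/N$ and whose wealth at time $1$ has law $\mu$.

Let $\mathcal Z$ be the set of densities of absolutely continuous martingale measures for $S$. Denote quantile functions by $F^{-1}$. For $\mu$ with finite mean $\rho$ put
$$c_-(\mu):=\sup_{Z\in\mathcal Z}\int_0^1F_Z^{-1}(v)F_\mu^{-1}(1-v)\,dv,\qquad c_+(\mu):=\inf_{Z\in\mathcal Z}\int_0^1F_Z^{-1}(v)F_\mu^{-1}(v)\,dv .$$
We write $c_\mp(Z,\mu)$ for the two integrals. They are Dybvig's lowest and highest prices of $\mu$ under $Z$. By Chebyshev's integral inequality, $c_-(\mu)\le\rho\le c_+(\mu)$.

**Theorem 5.** *Assume A4, and let $\mu$ have Pareto type $(\gamma_-,\gamma_+)$ with $\gamma_\pm>1$.*

1. *If Problem 2 is solvable for some $N$, then $\gamma_-=\gamma_+$ and $c_-(\mu)\le w_0\le c_+(\mu)$.*
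2. *Let $\gamma_-=\gamma_+$. If $c_-(\mu)<w_0<c_+(\mu)$ or $w_0=\rho$, then Problem 2 is solvable for all large $N$.*
3. *In the Black–Scholes model with $\theta\neq0$, Problem 2 is solvable for some $N$ if and only if $\gamma_-=\gamma_+$ and $c_-(\mu)<w_0<c_+(\mu)$. It is then solvable by a pure policy for all large $N$.*

*Proof.* See appendix. ∎

*Discussion.* For these laws, any positive margin over the continuous-time price bounds pays for the restriction to finitely many dates. No error remains in the distribution. In the Black–Scholes model, repeating the policy on consecutive unit intervals gives independent gains with exactly the prescribed law, so no record of those gains, however long, reveals a discrepancy. The limitation lies in the tails: continuous trading can make one tail index larger than the other, and no finite grid can.

### 2.5 The loss asset

In [21] the investor may remove money. If she may do so at the final date, the target needs no density.

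**Corollary 2.** *Assume A4 and allow removal at time $1$. Let $\mu$ be any law with $\mu(-\infty,-y)\asymp y^{-\gamma}$ for $y\ge1$, where $\gamma>1$. If $\mu(y,\infty)=O(y^{-\gamma})$ and $w_0>c_-(\mu)$, then $\mu$ is attained for all large $N$. If it is attained for some $N$, then this tail bound holds and $w_0\ge c_-(\mu)$.*

*Proof.* See appendix. ∎

### 2.6 Higher moments

We now turn to the question raised at the end of [21].

**Corollary 3.** *Assume A1 and A3, and let $k<\kappa$ be even and positive. Let $m_0=1,m_1,\dots,m_k$ have a positive definite Hankel matrix $(m_{i+j})_{0\le i,j\le k/2}$. Then for all large $T$ some policy has $\mathbf Ew_T^j=m_j$ for $j\le k$. If $R_1$ has a density, no other finite moment vectors occur, except that of the constant $w_0$.*

*Proof.* These vectors form an open set, and each belongs to a finitely supported law. Fix $\gamma\in(k,\kappa)$. The moment vectors of laws of Pareto type $(\gamma,\gamma)$ form a convex set. Adding small Pareto noise to finitely supported laws shows that its closure contains that open set. Hence the convex set itself contains it, and Theorem 3 applies.

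If $R_1$ has a density, then $\mathbf P(x_t\ne0,\ w_{t+1}\in E)=0$ for every null set $E$. So $w_T$ is absolutely continuous on the event that the investor ever trades. If that event has positive probability, the Hankel matrix is positive definite. ∎

Odd moments need neither a long horizon nor randomization. The following elementary result uses the familiar device of a large bet on a rare event.

**Theorem 6.** *Let the returns be i.i.d. and atomless with $\mathbf E|R_1|^k<\infty$, $k\ge2$. Fix $T\ge2$ and $x_0$. Let $\mathcal M\subset\mathbb R^k$ be the set of moment vectors of $w_T$ under pure policies that start with $x_0$ and have $w_T\in L^k$. Let $(m_1,\dots,m_{k-1})$ be interior to the projection of $\mathcal M$.*

1. *If $k$ is even, the feasible values of $m_k$ form an interval unbounded above.*
2. *If $k$ is odd and $\mathbf E(x^*R_1)^k\ne0$ for some $x$, every real $m_k$ is feasible.*

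*Proof.* Two policies can be pasted together along any event determined by $R_1$. By Lyapunov's convexity theorem, $\mathcal M$ is convex.

Take such an event with probability $p$, on which $R_1$ lies in a fixed bounded set. On it, replace all later trading by the single investment $p^{-1/k}x$ at time $1$. As $p\to0$, the first $k-1$ moments change by $o(1)$ and the last by $\mathbf E(x^*R_1)^k+o(1)$. So the last unit vector is a recession direction of $\overline{\mathcal M}$. In case 2 its negative is one as well.

It follows that $\mathcal M$ has interior points. Its interior projects onto the interior of its projection and is invariant under these directions. Both statements follow. ∎

*Discussion.* Let $k=3$ in case 2, with nonzero mean and positive definite covariance. Take $x_0$ from the minimum-variance policy with reward $\rho$. That policy is affine in wealth [15], so its third moment is finite. All means are feasible with this $x_0$, and the same bet with exponent $-\frac12$ raises the variance alone in the limit. Hence every variance above the minimum gives an interior point of the projection.

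Thus *every point strictly inside the mean-variance frontier is compatible with every skewness*, from two periods on. An objective in mean, variance and skewness that rewards skewness linearly is unbounded in this model. It needs a higher even moment or limits on positions.

## 3 Conclusions

With unrestricted positions, finitely many trading dates give exact control over the whole distribution of final wealth within a large class. For Pareto-type laws under A4, feasibility is decided, up to boundary cases, by the equality of two tail indices and by two price bounds. For i.i.d. returns with a risk premium and a long horizon, only the tail condition remains.

The results have clear limits. All targets allow unbounded losses, and the policies use short sales and leverage. We removed randomization only for atomless i.i.d. returns and the Black–Scholes model. Outside that model, the boundary cases $w_0=c_\pm(\mu)\ne\rho$ are left open. We also do not know how fast the required number of dates grows as $w_0$ approaches a price bound, or what replaces Theorem 2 under nonnegativity constraints or transaction costs.

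## Appendix

*Proof of Lemma 2.* First let $|y-x|\le\ell(x)/2$ and put $v:=(y-x)/(2s(y))$. By (2), $|u|/3\le|v|\le|u|$. Since $\bar k$ and $\bar\psi$ decrease in $|u|$, this region contributes at most
$$Ch(y)\int_{|v|<1/L\ \text{or}\ |v|>L/3}\bar k(v)\,dv\qquad\text{and}\qquad CH(y)\int_{|v|>L/3}\bar\psi(v)\,dv$$
to the two integrals. Both $\bar k$ and $\bar\psi$ are integrable; in case (P) this uses $\kappa>2$. In the remaining region $|u|>1/(2\varepsilon)\ge L$.

In case (P) we have $|y-x|\ge\frac13\max(\ell(x),\ell(y))$ there, and $\bar\psi(u)\le C|u|^{1-\kappa}$. Since $1<\gamma<\kappa$, the two contributions are at most
$$C\varepsilon^{\kappa}\int\frac{\ell(x)^{\kappa-1-\gamma}\,dx}{\max(\ell(x),\ell(y))^{\kappa+1}}\le C\varepsilon^\kappa h(y),\qquad C\varepsilon^{\kappa-2}\int\frac{\ell(x)^{\kappa-1-\gamma}\,dx}{\max(\ell(x),\ell(y))^{\kappa-1}}\le C\varepsilon^{\kappa-2}H(y).$$

In case (N) we have $h(x)/h(y)\le\exp(\varepsilon|u|+\varepsilon^2u^2/2)$ with $\varepsilon\le\frac14$. The ratio $\ell(x)/\ell(y)$ and its inverse are at most $1+|u|$. After division by $h(y)$ and $H(y)$ respectively, both integrands are therefore at most $Cs(y)^{-1}e^{-u^2/8}$. Moreover $|y-x|/s(y)\le1+2u^2$. For $|u|>L$ this gives the bound
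$$Ce^{-L^2/16}\,s(y)^{-1}\exp\big(-|y-x|/(32s(y))\big),$$
whose integral is $Ce^{-L^2/16}$. ∎

*Proof of Theorem 5.* Fix $\kappa>\max(2,\gamma_-,\gamma_+)$. Let $\mathbf E^0$ refer to the martingale measure whose density is the stochastic exponential of $-\int\theta^*dB$. As $\theta$ is bounded, the conditional Hölder inequality gives, for every $p>1$,
$$\mathbf E_t^0|X|\le C_p(\mathbf E_t|X|^p)^{1/p}. \tag{6}$$

*Step 1: A1 holds uniformly in $N$, and A2 holds for each $N$.* Take $\xi:=\sqrt N\,(S^1_{t+1/N}/S^1_t-1)$. Its positive conditional moments are uniformly bounded by the Burkholder–Davis–Gundy inequality.

The process $Y_v:=\sqrt N\log(S^1_{t+v/N}/S^1_t)$, $v\in[0,1]$, has volatility in a fixed interval $[c_1,c_2]$ and drift bounded by $c_2$. For $0<r\le\frac12$ put
$$\tau:=1-v+r^2,\qquad a:=\frac{c_1^2}{4c_2^2},\qquad G(v,y):=\tau^{-a}\exp\Big(-\frac{y^2}{4c_2^2\tau}\Big).$$
By Itô's formula, the drift of $G(v,Y_v)$ divided by $G$ is at most
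$$\frac a\tau-\frac{y^2}{4c_2^2\tau^2}+\frac{y^2}{8c_2^2\tau^2}-\frac{c_1^2}{4c_2^2\tau}+\frac{|y|}{2c_2\tau}\le\frac12 .$$
Hence $\mathbf E_tG(1,Y_1)\le e^{1/2}$. Since $|\xi|\le r$ implies $|Y_1|\le2r$, we get $\mathbf P_t(|\xi|\le r)\le Cr^{2a}$. This proves A1.

Under $\mathbf E^0_t$, a one-period gain $x^*R$ is centered, with second moment at least $c|x|^2/N$ and fourth moment at most $C|x|^4/N^2$. It is thus below $-c|x|$ with probability at least $c$, where $c$ depends on $N$. By (6) this transfers to $\mathbf P_t$, giving A2.

*Step 2: Statement 1.* Lemma 4 gives $\gamma_-=\gamma_+$. Let $W$ be the final wealth, and let $Z\in\mathcal Z$ be such that one of $c_\mp(Z,\mu)$ is finite. The two tails of $\mu$ are comparable, so the Hardy–Littlewood inequality gives $\mathbf E(Z|W|)<\infty$. A discrete-time martingale transform whose terminal value has integrable negative part is a martingale [13]. Therefore $w_0=\mathbf E(ZW)$, which lies between $c_-(Z,\mu)$ and $c_+(Z,\mu)$. If both are infinite there is nothing to prove.

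*Step 3: Separation.* We turn to statement 2, with $\gamma=\gamma_\pm$. Translate so that $\rho=0$. For $w_0=0$, apply Corollary 1 and Step 1. By the symmetry $w\mapsto-w$ we may otherwise assume $c_-(\mu)<w_0<0$. Choose $\lambda\in(0,1)$ and $\beta>0$ with $\lambda c_-(\mu)<w_0-\beta$, and fix $p\in(1,\gamma)$.

As in [3], we begin with the convex-order relaxation. Let $\mathcal K$ be the set of $X\in L^p$ whose law is below $\mu$ in convex order. It is convex and weakly compact. Let $\mathcal G$ be the linear span of the gains $1_E(S^\nu_{t'}-S^\nu_t)$, with $t<t'$ and $E$ known at time $t$.

We claim that $\lambda\mathcal K$ meets the $L^p$-closure of $w_0-\beta+\mathcal G-L^p_+$. Otherwise the two sets are strictly separated by some $Z\ge0$ that annihilates $\mathcal G$ and has $\mathbf EZ=1$. Then $Z\in\mathcal Z$. The probability space is atomless, so there is $X\sim\mu$ ordered oppositely to $Z$. This gives the contradiction
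$$w_0-\beta<\lambda\,\mathbf E(ZX)=\lambda c_-(Z,\mu)\le\lambda c_-(\mu).$$

Thus there is $X\in\mathcal K$ such that for every $\delta>0$ some bounded simple strategy has a continuous wealth process $V$ with
$$V_0=w_0,\qquad V_1\ge\lambda X+\beta-\Delta,\qquad \Delta\ge0,\quad\|\Delta\|_p\le\delta .$$
We have $V_t=\mathbf E_t^0V_1\ge-\mathbf E^0_t(X_-+\Delta)$. Doob's inequality and the convex order give
$$\mathbf P\big(\sup\nolimits_t\mathbf E_tX_-^p\ge v\big)\le\frac2v\,\mathbf E(X_-^p-v/2)_+\le Cv^{-\gamma/p}.$$
Using (6), and Doob's inequality for $\Delta^p$, we obtain
$$\mathbf P(\min\nolimits_tV_t\le-L)\le C(L^{-\gamma}+\delta^p),\qquad L\ge1. \tag{7}$$

*Step 4: A bounded wealth with the right mean.* Let $\tilde X\sim\mu$. Convexity and (5) give a constant $c_3>0$ with
$$U_{\lambda\tilde X}\le U_\mu-c_3H. \tag{8}$$
Fix $b_0>0$ with $\mathbf E\min(\lambda\tilde X+\beta,b_0)>\beta/2$, and an integer $j_0\ge0$ with $2^{j_0}>|w_0|$. Draw $j$ uniformly from $\{j_0+1,\dots,j_0+J\}$. For $b\in[w_0,b_0]$, let $V^b$ be the final value of $V$ stopped on leaving $(-2^j,b)$.

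For $y\le b$ we have
$$(y-V^b)_+\le(y-V_1)_++(y+2^j)_+\,1_{\{\min V\le-2^j\}} .$$
Moreover $\sum_{j>j_0}(y+2^j)_+2^{-j\gamma}\le CH(y)$ for $y\le b_0$, and $U_{V^b}$ vanishes below $-2^{j_0+J}$. Given $\eta\in(0,\beta/2)$, we can therefore use (7) to choose first $J$ and then $\delta$ so that
$$U_{V^b}(y)\le U_{\lambda\tilde X+\beta}(y)+\eta H(y)\qquad\text{for all }y\le b,\ b\in[w_0,b_0]. \tag{9}$$
In particular $\mathbf EV^{b_0}=b_0-U_{V^{b_0}}(b_0)>0$, whereas $V^{w_0}=w_0<0$.

Along a partition of $[w_0,b_0]$ with mesh at most $\eta$, there are neighbors $b'<b''$ with $\mathbf EV^{b'}\le0<\mathbf EV^{b''}$. A mixture of the two strategies has a bounded final wealth $Y$ with mean zero. For $y\le b'$ it satisfies the bound in (9). For $y>b'$,
$$U_Y(y)=y+\mathbf E(Y-y)_+\le U_{\lambda\tilde X}(y)+\eta\,1_{\{y\le b_0\}} .$$
For small $\eta$, (8) now yields
$$U_\mu-U_Y\ge\tfrac12c_3H. \tag{10}$$

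*Step 5: Passing to the grid.* The share holdings that produce $Y$ and $V^{b_0}$ are bounded and left-continuous. Freeze them at the left end of each grid interval, and hold cash in the last $\lfloor\sqrt N\rfloor$ periods. By dominated convergence and the Burkholder–Davis–Gundy inequality, the resulting wealths converge in $L^\kappa$ to $Y$ and $V^{b_0}$.

Mix the first policy with either the second or pure cash, with a weight tending to zero, so that its mean is exactly zero. The resulting wealths $Y_N$ are bounded in $L^\kappa$ and converge in law to $Y$. Hence $U_{Y_N}\to U_Y$ locally uniformly. For large $|y|$, the difference is $O(|y|^{1-\kappa})=o(H(y))$ uniformly in $N$.

By (10), $U_\mu-U_{Y_N}\ge\frac14c_3H$ for large $N$. Theorem 2 and Step 1 complete the policy in a number $T_0$ of periods that does not depend on $N$. Since $T_0<\lfloor\sqrt N\rfloor$ eventually, statement 2 follows.

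*Step 6: Statement 3.* The policy just constructed leaves the last period unused. In the Black–Scholes model it can be delayed by one period, and the first return then supplies all random numbers.

It remains to exclude $w_0=c_\pm(\mu)$. Here $\mathcal Z$ has one element $Z$, whose law is continuous. Equality in the Hardy–Littlewood inequality forces final wealth to be the corresponding monotone function of $Z$. So it equals $G(\alpha^*\log S_1)$, where $\alpha\ne0$ and $G$ is a strictly monotone continuous bijection of $\mathbb R$.

Given the past at the last trading date, $S_1$ has a positive density on $(0,\infty)^n$ and final wealth is affine in $S_1$. Hence there are $b,\varphi$ with
$$b+\varphi^*s=G(\alpha^*\log s)\qquad\text{for all }s\in(0,\infty)^n .$$
The functions $\varphi^*s$ and $\alpha^*\log s$ then have the same level sets, so $(\alpha_\nu/s_\nu)_\nu$ is parallel to $\varphi$ for every $s$. This forces $\alpha$ and $\varphi$ to have a single nonzero entry. The left side is then bounded on one side, while the right side takes all real values. This is a contradiction. ∎

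*Proof of Corollary 2.* Fix $\kappa>\max(2,\gamma)$. If $\mu$ is attained, then wealth $W$ before removal dominates some $X\sim\mu$. Lemma 4 bounds the upper tail of $W$, and hence that of $X$. If $c_-(Z,\mu)>-\infty$, then $ZW_-$ is integrable. As in Step 2, $w_0=\mathbf E(ZW)\ge c_-(Z,\mu)$.

Conversely, let $X\sim\mu$. Let $E$ be standard exponential and let $P$ have density $\gamma h$ on $(0,\infty)$, all three independent. For $\eta\in(0,1)$ put
$$X':=X+\eta\,\ell(X)E+\eta P\ge X .$$
The density of $X+\eta\ell(X)E$ at $y$ is at most
$$C\ell(y)^{-1}\,\mathbf E\min\{1,\ell(X)/\ell(y)\}^\kappa\le Ch(y).$$
For $y\le0$ it is at least $ch(y)$, because $X\in[-L\ell(y),-\ell(y)]$ has probability at least $c\ell(y)^{-\gamma}$ for a large fixed $L$. Adding $\eta P$ shows that the law $\mu'$ of $X'$ has Pareto type $(\gamma,\gamma)$.

Let $Z\in\mathcal Z$. If $c_-(Z,\mu)=-\infty$, then also $c_-(Z,\mu')=-\infty$. Otherwise take $X$ ordered oppositely to $Z$, and $E,P$ independent of both. On $\{X>0\}$ we have $Z\le1/\mu(-\infty,0]$. So $\mathbf E(Z|X|)\le C-c_-(Z,\mu)$, and
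$$c_-(Z,\mu')\le\mathbf E(ZX')\le(1-\eta)\,c_-(Z,\mu)+C\eta ,$$
with $C$ independent of $Z$ and $\eta$. Thus $c_-(\mu')<w_0$ for small $\eta$.

If the mean of $\mu'$ is below $w_0$, shift $X'$ upward until it equals $w_0$. In either case Theorem 5 attains the law of $X'$ for all large $N$. Finally, draw $X$ from its conditional law given $X'$ and remove $X'-X$. ∎
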